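# Spine points and the topology of minimal recession-compatible subsets

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A\subset\mathbb R^n$ be an unbounded closed convex set with interior points and no line, and let $A_p$ be its minimal recession-compatible subset. We show that the local homology of $A_p$ at a point $x$ is Alexander dual to the set of directions of the boundary rays issuing from $x$. If the recession cone has interior points, these directions also determine the homotopy type of $A_p\setminus\{x\}$, and we find all sets of directions that occur. In $\mathbb R^3$, the compact sets $A_p$ are, up to homeomorphism, exactly the compact absolute retracts of the plane. A prescribed pointed cone with interior points yields all of them if and only if its polar has uncountably many extreme rays. If it is polyhedral with $m$ facets, it yields exactly those with at most $m$ pairwise disjoint branches.

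**Keywords** Recession cone · Recession-compatible subset · Spine point · Pareto set · Absolute retract

## 1 Introduction

Throughout, $A$ is an unbounded closed convex set in $\mathbb R^n$, $n\ge2$, that has interior points and contains no line. Its recession cone is $K=A_\infty$. A subset $B$ of $A$ is *recession-compatible* if $A=B+K$. He and Sun [9] proved that the Pareto set

$$A_p=\{x\in A: A\cap(x-K)=\{x\}\}$$

is recession-compatible and lies in every other such subset. Their argument uses the directions of the boundary rays at a point $x\in\operatorname{bd}(A)$,

$$D(x)=\{d\in K\setminus\{0\}: x+td\in\operatorname{bd}(A)\text{ for all }t\ge0\}.$$

The points of $A_p$ with $D(x)\ne\emptyset$ are their *spine points*, and these form the set $A_s$. Away from $A_s$, the set $A_p$ is an open piece of the hypersurface $\operatorname{bd}(A)$. At a spine point it may end, branch or be pinched. This suggests the following problem.

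– **Question.** *How do the boundary rays at a spine point determine the shape of $A_p$ there? Which shapes occur, locally and globally, when the recession cone is prescribed?*

Peleg [13] and Luc [10] proved that Pareto sets of closed convex sets are contractible, and Luc also identified them in the plane under suitable assumptions. For a polyhedron, $A_p$ is the complex of bounded faces; see [1] for recent work on such complexes. For the circular cone in $\mathbb R^3$, convex domains whose boundary rays start on a real tree arise in Lorentzian geometry [2,11]. To our knowledge, these and related works give neither the local topology of a general $A_p$ nor a list of the spaces that occur in $\mathbb R^3$.

We answer the local question in every dimension. With no smoothness assumption, and whether or not $A_p$ is closed,

$$H_k(A_p,A_p\setminus\{x\})\cong\check H^{\,n-2-k}(D(x)\cap\mathbb S^{n-1})\qquad(x\in A_p).$$

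For a cone with interior points we determine all possible sets $D(x)$. For $K=\mathbb R^n_+$, the homotopy types of $A_p\setminus\{x\}$ are exactly those of the simplicial complexes on at most $n$ vertices.

We answer the global question for compact $A_p$ in $\mathbb R^3$, when $K$ has interior points and is either polyhedral or has a polar with uncountably many extreme rays. In particular, we classify the compact Pareto fronts of convex problems with three continuous criteria and a compact feasible set.

Section 2 fixes notation and proves a deformation lemma. The local results are in Section 3, and the classification in $\mathbb R^3$ is in Section 4.

## 2 Notation and some facts

We write $K^\circ=\{u:\langle u,d\rangle\le0\ \forall d\in K\}$. The tangent and normal cones of $A$ at $x$ are $T_A(x)$ and $N_A(x)$. A cone is *solid* if it has interior points. We use the basic facts of convex analysis from [14] freely.

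The symbol $\simeq$ denotes homotopy equivalence. We write $H_k$ for singular homology and $\check H^k$ for reduced Čech cohomology, with integer coefficients and $\check H^{-1}(\emptyset)=\mathbb Z$.

The cone $K$ is pointed, so $y\preceq x\iff x-y\in K$ is a partial order, and $A_p$ is the set of minimal elements of $A$. A set $V\subset A$ is a *lower set* if $y\in V$, $z\in A$ and $z\preceq y$ imply $z\in V$.

Let $\operatorname{br}(A)=\{x\in\operatorname{bd}(A):D(x)\neq\emptyset\}$. This set is closed, since limits of boundary rays are boundary rays. By [9, Proposition 1],

$$A_p=(\operatorname{bd}(A)\setminus\operatorname{br}(A))\cup A_s.\tag{1}$$

**Lemma 1** *For $x\in\operatorname{bd}(A)$,*

$$D(x)\cup\{0\}=K\setminus\operatorname{int}T_A(x)=\bigcup_{u\in N_A(x)\setminus\{0\}}K\cap u^\perp .$$

*Proof* A vector $d$ lies in $\operatorname{int}T_A(x)$ if and only if $x+td\in\operatorname{int}(A)$ for some $t>0$. This holds if and only if $\langle u,d\rangle<0$ for all nonzero $u\in N_A(x)$. It remains to note that $x+K\subset A$ and $N_A(x)\subset K^\circ$. □

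The idea of the next selection goes back to Peleg [13].

**Lemma 2** *There is a map $\rho:A\to A_p$ with $\rho(y)\preceq y$ that is continuous at every point of $A_p\cup\operatorname{int}(A)$.*

*Proof* If $M$ is bounded, then so is $A\cap(M-K)$. Otherwise, normalizing an unbounded sequence would give a unit vector in $K\cap(-K)$. Thus $S(y)=A\cap(y-K)$ is compact and convex, and $S$ is locally bounded with closed graph.

Choose $c$ with $\langle c,d\rangle\ge\|d\|$ on $K$. The function $q(z)=\langle c,z\rangle+\sqrt{1+\|z\|^2}$ is strictly convex and strictly increasing for $\preceq$. Its minimizer $\rho(y)$ on $S(y)$ therefore belongs to $A_p$.

Let $y_j\to y$ in $A$. The sequence $\rho(y_j)$ is bounded, and its cluster points lie in $S(y)$. If $y\in A_p$, then $S(y)=\{y\}$ and we are done. If $y\in\operatorname{int}(A)$, write $y_j=(1-\lambda_j)y+\lambda_jz_j$ with $\lambda_j=\|y_j-y\|^{1/2}$ and $z_j\to y$. For large $j$, the point $(1-\lambda_j)\rho(y)+\lambda_jz_j$ lies in $S(y_j)$, and it tends to $\rho(y)$. Hence every cluster point of $\rho(y_j)$ minimizes $q$ on $S(y)$ and equals $\rho(y)$. □

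**Lemma 3** *Let $V$ be a relatively open lower set in $A$. The inclusions of $V\cap A_p$ and of $V\cap\operatorname{int}(A)$ into $V$ are homotopy equivalences.*

*Proof* Fix $a\in\operatorname{int}(A)$. For $y\in V$ and $t\in[0,1]$, put

$$R_t(y)=y+t\,\frac{\min\{1,\operatorname{dist}(y,A\setminus V)\}}{2(1+\|a-y\|)}\,(a-y).$$

Then $R_0$ is the identity, and $R_t(V)\subset V\cap\operatorname{int}(A)$ for $t>0$. Hence the inclusion $M\subset V$ is a homotopy equivalence whenever $V\cap\operatorname{int}(A)\subset M\subset V$.

Take $M=V\cap(A_p\cup\operatorname{int}(A))$. The homotopy $(1-t)y+t\rho(y)$ is continuous on $M\times[0,1]$ by Lemma 2. It stays in $V$, because $V$ is a lower set. It fixes the points of $A_p$, and it keeps interior points in $\operatorname{int}(A)$ for $t<1$. It is therefore a deformation retraction of $M$ onto $V\cap A_p$. □

In particular, $V\cap A_p$ is contractible whenever $V$ is a nonempty, convex, relatively open lower set. This applies to $V=A$ and, for $x\in A_p$, to

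$$V_r(x)=A\cap(\{y:\|y-x\|<r\}-K).$$

These sets shrink to $x$ as $r\to0$, by the boundedness observed in Lemma 2. So the sets $V_r(x)\cap A_p$ form a base of contractible neighbourhoods of $x$ in $A_p$.

## 3 The minimal subset at a spine point

**Theorem 1** *Let $x\in A_p$.*

*(i) We have $A_p\setminus\{x\}\simeq A\setminus(x+K)\simeq\operatorname{int}T_A(x)\setminus K$. For every $r>0$, the inclusion of $(V_r(x)\cap A_p)\setminus\{x\}$ into $A_p\setminus\{x\}$ is a homotopy equivalence.*

*(ii) If $K$ is solid, then $A_p\setminus\{x\}\simeq\operatorname{bd}(K)\setminus(D(x)\cup\{0\})$.*

*(iii) Whether or not $K$ is solid, for every $k$,*

$$H_k(A_p,A_p\setminus\{x\})\cong\check H^{\,n-2-k}(D(x)\cap\mathbb S^{n-1}).$$

*Proof* Assume that $x=0$, and write $T=T_A(0)$.

(i) Let $V$ be $A$ or $V_r(0)$, and let $O=V\cap\operatorname{int}(A)$. The set $V\setminus K$ is a relatively open lower set, and $A_p\cap K=\{0\}$. Consider the inclusions

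$$(V\cap A_p)\setminus\{0\}\ \subset\ V\setminus K\ \supset\ O\setminus K\ \subset\ \operatorname{int}(T)\setminus K.\tag{2}$$

The first two are homotopy equivalences by Lemma 3.

The set $O$ is open and convex, and each $y\in\operatorname{int}(T)$ satisfies $\lambda y\in O$ for all small $\lambda>0$. A partition of unity gives a continuous $\lambda:\operatorname{int}(T)\to(0,1]$ with $\lambda(y)y\in O$. The homotopy $(1-t+t\lambda(y))y$ preserves both $O\setminus K$ and $\operatorname{int}(T)\setminus K$, and it ends in the former. So the third inclusion is a homotopy equivalence too.

The last space in (2) does not depend on $V$. Comparing (2) for the two choices of $V$ gives the assertion about $V_r(0)$.

(ii) Fix $e\in\operatorname{int}(K)\subset\operatorname{int}(T)$. The boundaries of $K$ and $T$ are graphs, in the direction $e$, of finite convex functions on $e^\perp$. Hence $(b,s)\mapsto b-se$ is a homeomorphism of $\operatorname{bd}(K)\times\mathbb R$ onto $\mathbb R^n$. Moreover, there is a continuous function $\tau\ge0$ on $\operatorname{bd}(K)$ such that $b-se\in\operatorname{int}(T)$ exactly when $s<\tau(b)$.

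Thus $\operatorname{int}(T)\setminus K$ corresponds to $\{(b,s):0<s<\tau(b)\}$, which is homeomorphic to $\{\tau>0\}\times(0,1)$. By Lemma 1,

$$\{\tau>0\}=\operatorname{bd}(K)\cap\operatorname{int}(T)=\operatorname{bd}(K)\setminus(D(0)\cup\{0\}).$$

(iii) Put $K_1=K\cap\mathbb S^{n-1}$ and $D_1=D(0)\cap\mathbb S^{n-1}$. Both sets are compact, and $K_1$ is contractible. The set $Y=K\cap\operatorname{int}(T)$ is closed in $\operatorname{int}(T)$, which is homeomorphic to $\mathbb R^n$. By Lemma 1, $Y$ is homeomorphic to $(K_1\setminus D_1)\times\mathbb R$.

Since $A_p$ and $\operatorname{int}(T)$ are contractible, part (i) and Alexander duality [15, Chap. 6] give

$$H_k(A_p,A_p\setminus\{0\})\cong H_k(\operatorname{int}(T),\operatorname{int}(T)\setminus Y)\cong H_c^{n-k}(Y),$$

where $H_c$ is Čech cohomology with compact supports. Finally,

$$H_c^{n-k}(Y)\cong H_c^{n-k-1}(K_1\setminus D_1)\cong\check H^{\,n-k-2}(D_1).\qquad\square$$

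**Example 1** The set $A=\{y\in\mathbb R^3:y_2\ge|y_1|,\ 1\le y_3\le2\}$ of [9, Example 2] has a segment as $A_p$. At an inner point of the segment, $D(x)$ consists of two rays, and (iii) gives the local homology of a line. At an endpoint, $D(x)$ is a sector, and the local homology vanishes.

**Remark 1** For $n=3$ and solid $K$, suppose that $D(x)\cap\mathbb S^2$ consists of $j\ge1$ disjoint arcs or points. Then $A_p\setminus\{x\}$ has exactly $j$ components. This parallels the count of the branches of a planar medial axis by contact components [5].

We next determine the sets $D(x)$ that a given cone allows.

**Theorem 2** *Let $K$ be a solid pointed closed convex cone. A set $D$ equals $D(x)$ for some $A$ with $A_\infty=K$ and some $x\in A_p$ if and only if*

$$D=\bigcup_{u\in N}(K\cap u^\perp)\setminus\{0\}\tag{3}$$

*for a compact set $N\subset K^\circ\cap\mathbb S^{n-1}$.*

*Proof* For necessity, take $N=N_A(x)\cap\mathbb S^{n-1}$ in Lemma 1.

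Conversely, add to $N$ a unit vector $w\in\operatorname{int}(K^\circ)$, which does not change (3). Put

$$T=\{y:\langle u,y\rangle\le0\ \forall u\in N\},\qquad A=\{y\in T:\|y\|\le1\}+K.\tag{4}$$

Then $A$ is closed and convex, $A_\infty=K$ and $T_A(0)=T$. Since $\langle w,-d\rangle>0$ for nonzero $d\in K$, we have $0\in A_p$. As $N$ is compact, $d\in\operatorname{int}(T)$ if and only if $\langle u,d\rangle<0$ for all $u\in N$. Lemma 1 gives $D(0)=D$. □

**Example 2** For the circular cone $\{(\xi,t):t\ge\|\xi\|\}$, every closed set of boundary directions has the form (3). Hence every open subset of $\mathbb S^{n-2}$ is homotopy equivalent to some $A_p\setminus\{x\}$ with this recession cone.

A polyhedral cone allows only finitely many local homotopy types, however irregular $A$ may be.

**Theorem 3** *Suppose that $K=\{d:\langle a_i,d\rangle\ge0,\ i=1,\dots,m\}$, and let $x\in A_p$. Then $A_p\setminus\{x\}$ is homotopy equivalent to the simplicial complex*

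$$\Delta(x)=\{I\subset\{1,\dots,m\}:\ \exists\,y\in A\text{ with }\langle a_i,y-x\rangle<0\ \forall i\in I\}.$$

*Moreover,*

$$\sum_k\operatorname{rank}H_k(A_p,A_p\setminus\{x\})\le\binom{m-1}{\lfloor (m-1)/2\rfloor}.\tag{5}$$

*For $K=\mathbb R^n_+$ and $m=n$, every simplicial complex with vertices in $\{1,\dots,n\}$, other than the full simplex, occurs as $\Delta(x)$, and equality can hold in (5).*

*Proof* The relatively open convex sets $\{y\in A:\langle a_i,y-x\rangle<0\}$ cover $A\setminus(x+K)$, and their nerve is $\Delta(x)$. The first assertion follows from Theorem 1(i) and the nerve theorem [8, Corollary 4G.3].

Björner and Kalai [3] proved that the reduced Betti numbers of a complex on at most $m$ vertices sum to at most the right side of (5), with equality for a suitable skeleton of the simplex. Since $A_p$ is contractible, (5) follows.

Let $\Delta$ be a complex other than the full simplex. Define $A$ as in (4), with

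$$T=\Big\{y:\sum_{j\in J}y_j\ge0\text{ for all }J\notin\Delta\Big\}.$$

The inequality for $J=\{1,\dots,n\}$ shows that $0\in A_p$. Clearly no $J\notin\Delta$ belongs to $\Delta(0)$. If $I\in\Delta$, let $y$ equal $-1$ on $I$ and $n$ elsewhere. Every $J\notin\Delta$ has an index outside $I$, so $y\in T$. A small positive multiple of $y$ lies in $A$, and hence $I\in\Delta(0)$. □

If $f$ has continuous convex components on a compact convex set $C$ and $A=f(C)+\mathbb R^n_+$, then $A_p$ is the Pareto front of $f$. In this case $\Delta(x)$ lists the groups of criteria that can be strictly improved together at $x$.

The cone also imposes a global restriction. A *branch* of a connected space $X$ is a component of $X\setminus\{x\}$ for some $x\in X$. Let $b(X)$ be the supremum of the sizes of finite families of pairwise disjoint branches. For a finite tree, this is the number of leaves.

**Proposition 1** *Suppose that $K$ is solid. For every branch $U$ of $A_p$ there are a vector $u$ spanning an extreme ray of $K^\circ$ and a number $\alpha$ such that*

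$$\emptyset\ne\{y\in A_p:\langle u,y\rangle>\alpha\}\subset U.\tag{6}$$

*Consequently, $b(A_p)$ is at most the number of extreme rays of $K^\circ$.*

*Proof* Let $U$ be a component of $A_p\setminus\{x\}$, and let $z\in U$. Then $z-x\notin K$. The pointed cone $K^\circ$ is generated by its extreme rays, so one of them contains a vector $u$ with $\langle u,z-x\rangle>0$.

Put $\alpha=\langle u,x\rangle$. The set $\{y\in A:\langle u,y\rangle>\alpha\}$ is a convex, relatively open lower set. Its intersection with $A_p$ is connected by Lemma 3, contains $z$ and omits $x$. This proves (6).

Two sets of the form (6) with the same $u$ are nested. Disjoint branches therefore require different extreme rays. □

## 4 An application to sets in three dimensions

A *plane retract* is a nonempty compact, connected, locally connected set $X\subset\mathbb R^2$ with connected complement. These are exactly the compact absolute retracts in the plane [4]. We write $\partial X$ for the boundary of $X$ in $\mathbb R^2$.

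We use three classical facts about a plane retract $X$ with more than one point.

- **(P1)** The conformal map from the exterior of the unit disc onto $\mathbb R^2\setminus X$ extends continuously to the unit circle, giving a surjection $\gamma:\mathbb S^1\to\partial X$ (Carathéodory; see [7, Exposé II]). The images of the radial half-lines are called *external rays*.
- **(P2)** Each component of $\operatorname{int}(X)$ is a Jordan domain, and only finitely many have diameter above any given positive number [7, Exposé II].
- **(P3)** Let $M,N$ be disjoint closed subsets of $X$. Suppose that for every $x\in X$ some component of $X\setminus\{x\}$ meets both. Then two disjoint arcs in $X$ join $M$ to $N$. This is the two-arc case of the Menger–Nöbeling theorem for locally connected continua [16].

We also recall that components of relatively open subsets of $X$ are relatively open and arcwise connected [12].

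The first two lemmas reduce the problem to constructing the spine.

**Lemma 4** *Let $n=3$, let $A_p$ be compact, and let $\pi$ be the orthogonal projection along some $e\in K\setminus\{0\}$. Then $\pi$ maps $A_p$ homeomorphically onto a plane retract. If $e\in\operatorname{int}(K)$, the boundary of this retract is $\pi(A_s)$.*

*Proof* Minimality makes $\pi$ injective on $A_p$. The image is compact, contractible and locally connected by Section 2. Its complement is connected by Alexander duality.

If $e\in\operatorname{int}(K)$, then $\pi$ maps $\operatorname{bd}(A)$ homeomorphically onto the plane. A spine point is a limit of the other points of one of its boundary rays, and these lie in $\operatorname{bd}(A)\setminus A_p$. Every other point of $A_p$ is interior to $A_p$ relative to $\operatorname{bd}(A)$, by (1) and the closedness of $\operatorname{br}(A)$. □

**Lemma 5** *Plane retracts with homeomorphic boundaries are homeomorphic.*

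*Proof* Let $J\subset\partial X$ be a simple closed curve. Its inner domain misses the connected unbounded set $\mathbb R^2\setminus X$, so it is a component of $\operatorname{int}(X)$. Together with (P2), this gives a bijection between the components of $\operatorname{int}(X)$ and the simple closed curves in $\partial X$.

A homeomorphism $\partial X\to\partial X'$ therefore matches the components of the two interiors. Extend it over each of them by the Schoenflies theorem. The resulting bijection $X\to X'$ is continuous by the diameter condition in (P2), applied to both sets. By compactness it is a homeomorphism. □

Now fix a solid pointed closed convex cone $K\subset\mathbb R^3$. Let $\Omega$ be a compact convex base of $K^\circ$, lying in a plane that we identify with $\mathbb R^2$. Restricting linear forms to this plane identifies $\mathbb R^3$ with the affine functions on $\mathbb R^2$, and

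$$K=\{\ell:\ell\le0\text{ on }\Omega\}.$$

The extreme rays of $K^\circ$ correspond to the points of $\operatorname{ext}(\Omega)$, which is closed because $\Omega$ is planar.

**Lemma 6** *Let $\varphi:\mathbb R^2\to\mathbb R$ be convex and differentiable at each $v\in\partial\Omega$, with tangent affine function $\tau_v$. Put $A=\{\ell:\ell\le\varphi\text{ on }\Omega\}$. Then $A_\infty=K$, the set $A_p$ is compact, and $A_s=\{\tau_v:v\in\partial\Omega\}$.*

*Proof* Clearly $A_\infty=K$. The set $A_p$ consists of the members of $A$ that are maximal in the pointwise order on $\Omega$. Let $M$ be the compact set of affine minorants of $\varphi$ on $\mathbb R^2$ that touch $\varphi$ somewhere in $\Omega$.

Given $\ell\in A$, let $v$ minimize $\varphi-\ell$ on $\Omega$. By the subgradient optimality condition, some $\ell'\in M$ touches $\varphi$ at $v$ and makes $\ell'-\ell$ minimal on $\Omega$ at $v$. Hence $\ell\le\ell'$ on $\Omega$.

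Next let $\ell,\ell'\in M$ with $\ell\le\ell'$ on $\Omega$, and let $\ell$ touch $\varphi$ at $v\in\Omega$. Then $\ell'$ also touches $\varphi$ at $v$. If $v$ is interior, then $\ell'-\ell$ has an interior zero and is nonnegative on $\Omega$, so $\ell=\ell'$. If $v\in\partial\Omega$, both equal $\tau_v$. These two observations give $A_p=M$.

The boundary of $A$ consists of the members of $A$ that equal $\varphi$ somewhere in $\Omega$. For $v\in\partial\Omega$, choose a nonzero $d\in K$ with $d(v)=0$. Then $d\in D(\tau_v)$, so $\tau_v\in A_s$.

Conversely, let $\ell\in M$ and $d\in D(\ell)$. Then $\ell(v)+d(v)=\varphi(v)$ for some $v\in\Omega$. This forces $d(v)=0$ and $\ell(v)=\varphi(v)$. Hence $v\in\partial\Omega$ and $\ell=\tau_v$. □

We say that a space *occurs with* $K$ if it is homeomorphic to $A_p$ for some $A$ with $A_\infty=K$. The construction below integrates positive parts of affine functions over families of chords. This device comes from the work of Mess [11] on measured laminations. The picture of a plane retract as a pinched disc is that of [6].

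**Proposition 2** *Let $X$ be a plane retract with more than one point. Let $\theta:\partial\Omega\to\mathbb S^1$ be a continuous surjection under which preimages of open arcs are open arcs, and put $g=\gamma\circ\theta$. If $Z=g(\operatorname{ext}(\Omega))$ meets every branch of $X$, then $X$ occurs with $K$.*

*Proof* Fix $s,t\in\partial\Omega$ with $g(s)\ne g(t)$. In Steps 1–4 we construct a convex function whose gradient is constant on each fibre of $g$ and takes different values at $s$ and $t$.

*Step 1.* There are disjoint continua $P\ni g(s)$ and $Q\ni g(t)$ in $X$, both meeting $Z$.

If $g(s)\in Z$, take $P=\{g(s)\}$ and join $g(t)$ to $Z$ within its component of $X\setminus\{g(s)\}$. The case $g(t)\in Z$ is symmetric. Otherwise apply (P3) to $\{g(s),g(t)\}$ and $Z$. Its hypothesis holds because $Z$ meets every branch.

*Step 2.* Choose a continuous $h:X\to[0,1]$ equal to $0$ on $P$ and to $1$ on $Q$. For $0<c<1$, let $C_c$ be the component of $\{h\le c\}$ containing $P$. Let $W_c$ be the component of $X\setminus C_c$ containing $Q$.

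The set $W_c$ is open in $X$. Its complement is connected, since it is the union of $C_c$ and of connected sets whose closures meet $C_c$.

For $c<c'$, the set $C_c$ lies in a component of $\{h<c'\}$, and hence in the interior of $C_{c'}$ relative to $X$. Likewise $P$ lies in that relative interior of $C_c$. It follows that

$$P\cap\operatorname{cl}(W_c)=\emptyset,\qquad\operatorname{cl}(W_{c'})\subset W_c\quad(c<c').\tag{7}$$

In particular, a point of $X$ lies in $\operatorname{cl}(W_c)\setminus W_c$ for at most one $c$.

*Step 3.* We claim that the nonempty proper open set $\gamma^{-1}(W_c)$ is an arc. If not, there are $s_1,s_2,s_3,s_4$ in cyclic order on $\mathbb S^1$ with $\gamma(s_1),\gamma(s_3)\in W_c$ and $\gamma(s_2),\gamma(s_4)\notin W_c$.

Join $\gamma(s_1)$ to $\gamma(s_3)$ by an arc in $W_c$, possibly a point. Together with the external rays at $s_1,s_3$ and the point at infinity, it forms a Jordan curve. This curve separates the external rays at $s_2$ and $s_4$. But these rays are joined by the connected set $X\setminus W_c$, which misses the curve. The contradiction proves the claim.

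Thus $I_c=g^{-1}(W_c)$ is an open arc of $\partial\Omega$. By Step 1 and (7), both $I_c$ and $\partial\Omega\setminus\operatorname{cl}(I_c)$ contain an extreme point of $\Omega$. Neither arc is a line segment, so the line through the endpoints of $I_c$ meets $\operatorname{int}(\Omega)$.

Let $\ell_c$ be the affine function with unit gradient that vanishes on this line and is positive on $I_c$. It is negative on $\partial\Omega\setminus\operatorname{cl}(I_c)$. The endpoints of $I_c$ move monotonically with $c$, so $c\mapsto\ell_c$ is measurable.

*Step 4.* Define

$$\varphi_{s,t}(v)=\int_0^1\max\{\ell_c(v),0\}\,dc\qquad(v\in\mathbb R^2).$$

This function is convex and 1-Lipschitz, and it is bounded on $\Omega$ by the diameter of $\Omega$.

If $v\in\partial\Omega$ and $\ell_c(v)=0$, then $g(v)\in\operatorname{cl}(W_c)\setminus W_c$. This happens for at most one $c$. By dominated convergence, $\varphi_{s,t}$ is differentiable at $v$, with tangent affine function

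$$\int_{\{c\,:\,g(v)\in W_c\}}\ell_c\,dc.$$

This depends only on $g(v)$. Also $g(t)\in W_c$ and $g(s)\notin W_c$ for every $c$, so

$$\langle\nabla\varphi_{s,t}(t)-\nabla\varphi_{s,t}(s),\,t-s\rangle=\int_0^1(\ell_c(t)-\ell_c(s))\,dc>0.\tag{8}$$

*Step 5.* The gradient of a convex function is continuous on the set where it exists. Hence, for the same function, the left side of (8) stays positive at all nearby pairs of boundary points.

By the Lindelöf property, there is a sequence $\varphi_1,\varphi_2,\dots$ of these functions such that every pair $s,t$ with $g(s)\ne g(t)$ satisfies

$$\langle\nabla\varphi_j(t)-\nabla\varphi_j(s),\,t-s\rangle>0$$

for some $j$. The same expression is nonnegative for all $j$, by convexity.

Put $\varphi=\sum_j2^{-j}\varphi_j$. This convex function is differentiable at every point of $\partial\Omega$. Its tangent functions depend continuously on the point and satisfy

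$$\tau_s=\tau_t\iff g(s)=g(t).$$

For the set $A$ of Lemma 6, both $A_s$ and $\partial X$ are therefore homeomorphic to the same quotient of $\partial\Omega$. By Lemmas 4 and 5, $A_p$ is homeomorphic to $X$. □

**Lemma 7** *Let $X$ be a plane retract with more than one point. Every branch of $X$ meets $\partial X$. If $b(X)<\infty$, some set of $\max\{b(X),2\}$ points of $\partial X$ meets every branch.*

*Proof* Let $U$ be a component of $X\setminus\{x\}$. Then $U$ is open in $X$, its closure is $U\cup\{x\}$, and $X\setminus U$ is connected. If $U$ missed $\partial X$, it would be a nonempty bounded open subset of the plane with a one-point boundary, which is impossible.

Let $U'$ be a component of $X\setminus\{x'\}$. If $x'\notin U$, then $U$ is contained in $U'$ or disjoint from it, and symmetrically if $x\notin U'$. If $x'\in U$ and $x\in U'$, the connected set $X\setminus U$ lies in $U'$. So two branches are nested, are disjoint, or cover $X$. Moreover, $U'\subsetneq U$ implies $x'\neq x$ and hence $\operatorname{cl}(U')\subset U$.

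If $b(X)=1$, every branch is the complement of a point, and any two points of $\partial X$ suffice. Otherwise, take pairwise disjoint branches $U_1,\dots,U_k$ with $k=b(X)\ge2$.

By maximality of $k$, the branches contained in $U_i$ form a chain. They have a common point $z_i\in\partial X$. This is clear if the chain has a least member. If it has none, intersect the compact sets $\operatorname{cl}(U)\cap\partial X$ over the chain, and use that each member contains the closure of a smaller one.

Any branch $U$ meets some $U_i$. If the two are nested, then $z_i\in U$. If they cover $X$, then $z_j\in U$ for every $j\ne i$. □

**Theorem 4** *Let $X$ be a nonempty compact metrizable space, and let $K\subset\mathbb R^3$ be a solid pointed closed convex cone.*

*(i) The space $X$ is homeomorphic to $A_p$ for some $A\subset\mathbb R^3$ if and only if it is homeomorphic to a plane retract.*

*(ii) Every plane retract occurs with $K$ if and only if $K^\circ$ has uncountably many extreme rays.*

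*(iii) If $K$ is polyhedral with $m$ facets, then $X$ occurs with $K$ if and only if $X$ is homeomorphic to a plane retract and $b(X)\le m$.*

*Proof* Necessity in (i) and (iii) follows from Lemma 4 and Proposition 1. A point occurs with every $K$, by taking $A=K$. So let $X$ be a plane retract with more than one point.

Suppose that $\operatorname{ext}(\Omega)$ is uncountable. Being compact, it carries a nonatomic probability measure. Let $\theta$ be the distribution function of this measure along $\partial\Omega$, taken modulo $1$. Then $\theta(\operatorname{ext}(\Omega))=\mathbb S^1$, so $Z=\partial X$ in Proposition 2. By Lemma 7, that proposition applies. This proves sufficiency in (ii), and in (i) by taking a circular cone.

Suppose next that $\Omega$ is an $m$-gon and $b(X)\le m$. By Lemma 7, there are $m$ points of $\mathbb S^1$ whose images under $\gamma$ together meet every branch. Choose a homeomorphism $\theta$ taking the vertices of $\Omega$ to these points. Proposition 2 then completes the proof of (iii).

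It remains to prove necessity in (ii). The Gehman dendrite is a plane retract with uncountably many endpoints [12, Chap. X]. Suppose that it occurs with $K$, and let $z$ be an endpoint of the corresponding set $A_p$.

There are branches $U_j\ni z$ whose diameters tend to $0$. Proposition 1 gives unit extreme vectors $u_j$ of $K^\circ$ whose maximizers on $A_p$ lie in $U_j$. Let $u$ be a cluster point of $(u_j)$. It is again extreme, and $z$ belongs to the set $F_u$ of maximizers of $\langle u,\cdot\rangle$ on $A_p$.

By Lemma 3, $F_u$ is a decreasing intersection of closures of connected subsets of the compact set $A_p$. Hence it is a continuum. It lies in a plane orthogonal to $u$, and projection along a nonzero vector of $K\cap u^\perp$ embeds it in a line. So $F_u$ is an arc or a point, and it contains at most two endpoints of the dendrite. Uncountably many extreme rays are therefore needed. □

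**Example 3** Take $K=\mathbb R^3_+$. The compact Pareto fronts of three continuous convex criteria on compact convex sets are, up to homeomorphism, exactly the plane retracts with $b(X)\le3$. For the realization, minimize the three coordinates on the convex hull of $A_p$. Thus the letter Y occurs, and the letters X and H do not. A segment with a closed disc inserted in each gap of a Cantor set also occurs.

**Remark 2** When $K^\circ$ has a countable infinity of extreme rays, Proposition 2 gives a sufficient condition and Theorem 4(ii) shows that some plane retracts are excluded. We have not found the exact list in that case. The global classification of noncompact sets $A_p$ in $\mathbb R^3$ is also left open. The results of Section 3 apply in both situations.
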